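\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newcommand{\set}[1]{\left\lbrace #1 \right\rbrace}
\newcommand{\abs}[1]{\left\lvert #1 \right\rvert}
\newcommand{\X}{\mathcal{X}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\argmin}{argmin}
\DeclareMathOperator{\sgn}{sgn}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem*{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{exmp}[thm]{Example}
\theoremstyle{remark}
\newtheorem*{rem}{Remark}

\begin{document}
\title[Rescaled f-Vectors of Marginal Polytopes]{Rescaled f-Vectors of
Binary Marginal Polytopes Approximate Every Shape}
\author{Claude}
\date{Autonomous unpublished manuscript}

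\begin{abstract}
  The marginal polytope of a binary graphical model is the convex hull
  of a linear code, and therefore a vertex-transitive 0/1-polytope. We
  show that its f-vector need not be unimodal. In every large
  dimension $d$ it can have at least $c\sqrt d$ peaks, for a constant
  $c>0$. Moreover, every continuous probability density with compact
  support is a uniform limit of such f-vectors, once they are
  normalized and their index is suitably shifted and scaled.
\end{abstract}

\maketitle

\section{Introduction}
The faces of a marginal polytope correspond to the supports that occur
in the closure of its exponential family. Kahle, Wenzel, and Ay
\cite{KWA} realized the marginal polytope of a binary hierarchical
model as the convex hull of a linear code. They also tabulated the
f-vectors for the models of fixed interaction order on three and four
units. Each of these rises to a single maximum and then falls. We ask
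whether the group structure on the vertices forces this behavior, and
if not, which shapes can occur.

For general polytopes unimodality fails. Counterexamples go back to
Danzer, Bj\"orner \cite{Bj}, and Lee \cite{BL}, and cubical ones were
found by Major and T\'oth \cite{MT}; see \cite[Lecture 2]{Z} for a
survey of f-vector shapes. These examples rest on the $g$-theorem or
on gluing a polytope with an early peak to one with a late peak.
Neither method provides a transitive symmetry group, and we know of no
earlier vertex-transitive counterexample. For other combinatorial
sequences, arbitrary patterns or many peaks are known, for instance
for independent sets of graphs \cite{AMSE} and flats of matroids
\cite{DLLW}.

Our answer is that every shape can be approximated, already by binary
graphical models. Here a shape is a continuous density with compact
support, and the position and width of the window of indices in which
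it appears are chosen by the construction. The idea is to make almost
all faces fall into finitely many families, one for each of certain
regular subdivisions of a smaller polytope. A symmetry gives the
families asymptotically equal sizes. We then break the symmetry with
two building blocks that have equally many cells but different mean
dimensions. This moves the families apart without changing their
relative sizes.

Section \ref{sec:prelim} fixes the notation and introduces the
subdivisions. In Section \ref{sec:switch} we carry out the one
substantial count, on a pentagon. Section \ref{sec:faces} passes from
subdivisions to faces and produces exponentially deep valleys and
$c\sqrt d$ peaks (Theorem \ref{thm:peaks}). The main result, Theorem
\ref{thm:shape}, is proved in Section \ref{sec:shapes}.

\section{Preliminaries}\label{sec:prelim}
\subsection{Marginal Polytopes of Graphical Models}
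Let $G$ be a finite simple graph. We call its vertices \emph{units}.
For a set $A$ of units put $\X_A=\set{0,1}^A$, and let $\X$ be the set
of configurations of all units. The projections of $x\in\X$ and
$S\subseteq\X$ to $\X_A$ are denoted by $x_A$ and $S_A$. For a unit
$i$ we write $S_i=S_{\set i}$, and say that $i$ is \emph{constant} on
$S$ if $\abs{S_i}=1$. Let $e_A(x)=(-1)^{\sum_{i\in A}x_i}$.

\begin{defn}
  Let $\mathcal A_G$ be the hypergraph of non-empty cliques of $G$.
  The \emph{interaction space} $\I_G\subseteq\R^{\X}$ is spanned by
  the constants and the $e_A$ with $A\in\mathcal A_G$. The
  \emph{marginal polytope} of $G$, in the parity coordinates of
  \cite{KWA}, is
  \[
    \F_G=\conv\set{\bigl(\tfrac12(1-e_A(x))\bigr)_{A\in\mathcal A_G}:x\in\X}.
  \]
\end{defn}

The space $\I_G$ contains every function that depends only on the
units of one clique. The polytope $\F_G$ has dimension
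$d=\abs{\mathcal A_G}$. Its vertices form a linear code, which we
identify with $\X$. The \emph{flips} $x_i\mapsto1-x_i$ preserve $\I_G$
and generate a group of isometries of $\F_G$ that is transitive on the
vertices.

The non-empty faces of $\F_G$ are the sets $\argmin F$ with
$F\in\I_G$. The affine dimension of a set $S$ of vertices is
\[
  \dim S=\dim(\I_G|_S)-1,
\]
so that $\dim\emptyset=-1$. For $0\le k\le d$ let $f_k(G)$ be the
number of $k$-dimensional faces, and put $f_k(G)=0$ for all other
integers $k$. A \emph{peak} is a run of equal entries of this sequence
that is larger than both adjacent entries.

Let $D(G)$ be the dimension of a uniformly chosen non-empty face, so
that $\Prob(D(G)=k)$ is proportional to $f_k(G)$. A disjoint union of
graphs gives a product of polytopes, and the variables $D$ add
independently. In particular, $r$ isolated units contribute a binomial
variable with parameters $r$ and $1/3$.

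\subsection{Marked Graphs}
\begin{defn}
  A \emph{marked graph} is a pair $\mathsf M=(G,W)$, where $W$ is a
  set of pairs of non-adjacent units of $G$, called \emph{marks}. For
  $\alpha\in\R^W$ put
  \[
    H_\alpha=\sum_{w\in W}\alpha_we_w,\qquad
    T_\alpha=\set{\argmin F:F\in H_\alpha+\I_G}.
  \]
  The elements of $T_\alpha$ are called \emph{cells}. Their dimensions
  are taken in $\F_G$.
\end{defn}

Each mark defines a lift of $\F_G$ as in \cite[Section 5]{KWA}. The
set $T_\alpha$ consists of the cells, of all dimensions, of the
regular subdivision of $\F_G$ with heights $H_\alpha$. These are the
coherent subdivisions \cite{BS} of the projection that forgets the
lifts. Without marks, the cells are the non-empty faces. We use two
facts.
\begin{enumerate}[(I)]
\item\label{refine} If $\beta$ is close enough to $\alpha$, then
  $T_\beta$ refines $T_\alpha$ \cite[Section 2.3]{DRS}. The relative
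  interiors of the cells partition $\F_G$, so either
  $T_\beta=T_\alpha$ or $\abs{T_\beta}>\abs{T_\alpha}$.
\item\label{restrict} The cells contained in a subcube $\set{x_A=\eta}$
  are the argmin sets of the restrictions to this subcube of the
  functions in $H_\alpha+\I_G$. To see this, add a large multiple of
  the indicator of $x_i\ne\eta_i$ for each $i\in A$. In particular,
  every point of $\X$ is a cell.
\end{enumerate}

\begin{defn}
  Let $\mathsf M=(G,W)$ and $\mathsf M'=(G',W')$ be disjoint, and let
  $A$ be a possibly empty clique of $G$. To \emph{graft} $\mathsf M'$
  at $A$ means to join every unit of $G'$ to every unit of $A$,
  keeping the marks $W\cup W'$.
\end{defn}

Grafting at the empty clique is disjoint union.

\begin{prop}\label{prop:graft}
  The cells of the graft for the parameter $(\alpha,\alpha')$
  correspond bijectively to the choices of a cell $S\in T_\alpha$ and
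  of one cell $S^\eta\in T_{\alpha'}$ for each $\eta\in S_A$. The
  dimension of this cell is
  \[
    \dim S+\sum_{\eta\in S_A}\dim S^\eta .
  \]
\end{prop}
\begin{proof}
  The functions to be minimized are $F(x)+F^{x_A}(x')$, where
  $F\in H_\alpha+\I_G$ and $F^\eta\in H_{\alpha'}+\I_{G'}$ for
  $\eta\in\X_A$. After moving a function of $x_A$ into $F$, we may
  assume $\min F^\eta=0$ for all $\eta$. The argmin set is then
  $\set{(x,x'):x\in S,\ x'\in S^{x_A}}$ with $S=\argmin F$ and
  $S^\eta=\argmin F^\eta$. This gives the bijection.

  Choose a base point in each $S^\eta$. The restriction to the cell of
  a function in the interaction space decomposes uniquely into an
  element of $\I_G|_S$ and elements of the spaces $\I_{G'}|_{S^\eta}$
  that vanish at the base points. This gives the dimension.
\end{proof}

\begin{exmp}\label{ex:99}
  The \emph{split square} consists of two non-adjacent units that form
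  a mark. For $\alpha=0$ its cells are the 9 faces of a square, with
  mean dimension $2/3$. For $\alpha\ne0$ the square is cut along the
  diagonal selected by the sign of $\alpha$. There are then
  $4+5+2=11$ cells, with mean dimension $9/11$. We call $\alpha>0$ and
  $\alpha<0$ the \emph{chambers} of the split square.

  Let $\mathsf Q_-$ be a split square together with two isolated
  units. In both chambers it has $9\cdot11=99$ cells, with mean
  dimension $147/99$. Let $\mathsf Q_+$ be the unmarked path on three
  units, that is, two isolated units grafted at a single unit. By
  Proposition \ref{prop:graft} it has $2\cdot9+9^2=99$ cells as well.
  Their mean dimension is
  $(18\cdot\frac23+81\cdot\frac73)/99=201/99$. The two means differ by
  $\delta=6/11$.
\end{exmp}

\section{A Switch}\label{sec:switch}
We need a marked graph with a symmetry that each of its generic
subdivisions breaks, in a way that grafting can detect.

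\begin{defn}
  The \emph{switch} is the 5-cycle $u,y_1,v_1,v_2,y_2$ with the marks
  $\set{u,v_1}$ and $\set{u,v_2}$, whose parameters are $\alpha_1$ and
  $\alpha_2$. Its \emph{reflection} exchanges the indices 1 and 2. Its
  \emph{chambers} are the eight open sectors into which the axes and
  the two diagonals cut $\R^2$. We write $N_{ij}(\alpha)$ for the
  number of cells $S\in T_\alpha$ with $\abs{S_{y_1}}=i$ and
  $\abs{S_{y_2}}=j$.
\end{defn}

Flipping $v_i$ changes the sign of $\alpha_i$. Hence the flips and the
reflection permute the chambers transitively, $N_{ij}$ depends only on
$(\abs{\alpha_1},\abs{\alpha_2})$, and
$N_{ij}(\alpha_1,\alpha_2)=N_{ji}(\alpha_2,\alpha_1)$.

The marks cut the pentagon into three triangles. We treat them
separately by the following standard device for reducible models;
compare \cite[Lemma 7]{EFRS}.

\begin{prop}\label{prop:glue}
  Let $F_i$ be a function on $\X_{U_i}$ for $i=1,2$, and let
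  $A=U_1\cap U_2$. After a suitable function of $x_A$ is added to
  $F_1$ and subtracted from $F_2$, the sets $\argmin F_i$ have the
  same projection to $\X_A$. Whenever they do,
  \[
    \argmin(F_1+F_2)=\set{x:x_{U_1}\in\argmin F_1,\ x_{U_2}\in\argmin F_2},
  \]
  and this set projects onto both $\argmin F_1$ and $\argmin F_2$.
\end{prop}
\begin{proof}
  Let $m_i(x_A)$ be the minimum of $F_i$ for given $x_A$, and transfer
  $(m_2-m_1)/2$. Both conditional minima become $(m_1+m_2)/2$, which
  proves the first claim. If the projections agree, every minimizer of
  one function extends to a common minimizer of both. This proves the
  rest.
\end{proof}

\begin{prop}\label{prop:switch}
  The switch has the following properties.
  \begin{enumerate}[(i)]
  \item $T_\alpha$ is constant on each chamber.
  \item $N_{21}-N_{12}$ equals $204$ if
    $0<\abs{\alpha_1}<\abs{\alpha_2}$, and $-204$ if
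    $0<\abs{\alpha_2}<\abs{\alpha_1}$.
  \item If $\alpha$ lies in a chamber and $T_\beta=T_\alpha$, then
    $\beta$ lies in the same chamber.
  \end{enumerate}
\end{prop}
\begin{proof}
  We first describe one triangle $(a,b,c)$, whose polytope is
  $\F_{2,3}$ in the notation of \cite{KWA}. A function on
  $\X_{\set{a,b,c}}$ has no $e_{\set{a,b,c}}$-term if and only if its
  sums over the even and the odd points agree. Normalize such a
  function $F$ to have minimum $0$. Its support consists of a set $E$
  of even points and a set $O$ of odd points, both empty or both
  non-empty. We call $(E,O)$ its \emph{type}. The functions of type
  $(E,O)$ are exactly the combinations, with positive coefficients, of
  the indicators of the pairs $\set{x,x'}$ with $x\in E$, $x'\in O$.
  Indeed, one can take the coefficients $F(x)F(x')/\sum_{E}F$.

  Label each point by $(e_{\set{a,b}},e_{\set{a,c}})\in\set{\pm1}^2$.
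  Every label belongs to one even and one odd point, so we regard $E$
  and $O$ as sets of labels. In the indicator of a pair, the
  coefficient vector of $(e_{\set{a,b}},e_{\set{a,c}})$ is one eighth
  of the sum of the two labels. For each sign $\sigma$ there are two
  values of $(x_a,x_b)$ with $e_{\set{a,b}}=\sigma$. They are
  \emph{missing} from the projection of $\argmin F$ if and only if,
  respectively,
  \begin{equation}\label{eq:missing}
    (\sigma,+)\in E,\ (\sigma,-)\in O
    \qquad\text{and}\qquad
    (\sigma,-)\in E,\ (\sigma,+)\in O .
  \end{equation}

  \textbf{(i):} Consider the central triangle $(u,v_1,v_2)$ and the
  two ears $(u,v_i,y_i)$. The functions in $H_\alpha+\I_G$ are, up to
  constants, the sums of three functions as above whose total
  coefficients at the marks are $\alpha$. Apply Proposition
  \ref{prop:glue} once for each ear. It shows that a cell is given by
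  a unique triple of types with matching projections to the two marks.
  Such a triple gives a cell of $T_\alpha$ if and only if $\alpha$ is
  a combination, with positive coefficients, of the following
  \emph{generators}:
  \begin{itemize}
  \item $\ell+\ell'$ for $(\ell,\ell')\in E\times O$ in the central
    triangle,
  \item $(\ell_1+\ell'_1,0)$ for $(\ell,\ell')\in E\times O$ in the
    first ear,
  \item $(0,\ell_1+\ell'_1)$ for $(\ell,\ell')\in E\times O$ in the
    second ear.
  \end{itemize}
  These $\alpha$ form the relative interior of a cone $K$ generated by
  vectors in $\set{0,\pm2}^2$. Each chamber therefore lies in the
  interior of $K$ or is disjoint from $K$.

  \textbf{(ii):} Let $\nu(\alpha)$ be the number of cells contained in
  $\set{x_{y_2}=0}$. By symmetry,
  $N_{11}+N_{21}=2\nu(\alpha_1,\alpha_2)$ and
  $N_{11}+N_{12}=2\nu(\alpha_2,\alpha_1)$. It thus suffices to show
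  $\nu(1,2)-\nu(2,1)=102$. By (\ref{restrict}), the cells counted by
  $\nu$ are described as in (i), with the second ear omitted.

  The cone $K$ contains $(1,2)$ but not $(2,1)$ if and only if it has
  the generator $(2,2)$, lies in the half plane $\alpha_1\le\alpha_2$,
  and does not lie in the diagonal. The same holds with the
  coordinates exchanged. Cones in the diagonal cancel, so
  \[
    \nu(1,2)-\nu(2,1)=\nu_\le-\nu_\ge .
  \]
  Here $\nu_\le$ counts the matching pairs of types for which the
  central type has $(+,+)\in E\cap O$ and all generators satisfy
  $\alpha_1\le\alpha_2$. The number $\nu_\ge$ is defined with the
  opposite inequality.

  Consider $\nu_\le$, and write $E^\sigma,O^\sigma$ for the parts of
  $E,O$ with first entry $\sigma$. The condition on the ear is that
  $E^+$ and $O^+$ are not both non-empty. This leaves 7 choices for
  $(E^+,O^+)$, and no value of sign $+$ is missing. By
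  \eqref{eq:missing}, among the 16 choices for $(E^-,O^-)$, both
  values of sign $-$ are missing in 1 case, exactly a given one in 3
  cases, and none in 9 cases. The first two situations give $7$ and
  $21$ types. Among the last 9 cases, both sets are empty once,
  exactly one is empty 6 times, and neither is empty twice. As $E$ and
  $O$ must be both empty or both non-empty, this gives
  $1+6\cdot3+2\cdot7=33$ types. The condition on the central triangle
  is $(+,-)\notin E\cup O$. Again no value of sign $+$ is missing, and
  $(E^-,O^-)$ is arbitrary.

  For $\nu_\ge$ the counts for the ear are the same, with the signs
  exchanged. The condition on the central triangle is
  $(-,+)\notin E\cup O$, so no value of sign $-$ is missing. The
  memberships of $(+,-)$ in $E$ and $O$ decide which values of sign
  $+$ are missing, and there are 4 choices for those of $(-,-)$. Table
  \ref{tab:count} collects the numbers. We obtain
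  \[
    \nu_\le=9\cdot33+2\cdot3\cdot21+7=430,\qquad
    \nu_\ge=4\,(33+2\cdot21+7)=328,
  \]
  and the difference is $102$.

  \begin{table}[htbp]
    \centering
    \begin{tabular}{|l||c|c|c|}
      \hline
      missing values of $(x_u,x_{v_1})$ & none & a given one & both\\
      \hline\hline
      ear & 33 & 21 & 7\\
      central triangle, for $\nu_\le$ & 9 & 3 & 1\\
      central triangle, for $\nu_\ge$ & 4 & 4 & 4\\
      \hline
    \end{tabular}
    \caption{Numbers of types. The missing values have sign $-$ for
      $\nu_\le$ and sign $+$ for $\nu_\ge$.}
    \label{tab:count}
  \end{table}

  \textbf{(iii):} Fixing all units except $u$ and $v_i$ leaves a split
  square with parameter $\beta_i$. By (\ref{restrict}), $T_\beta$
  therefore determines the signs of $\beta_1$ and $\beta_2$. If
  $\abs{\beta_1}=\abs{\beta_2}$, then $N_{12}(\beta)=N_{21}(\beta)$.
  So (ii) determines the chamber.
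\end{proof}

\section{From Cells to Faces}\label{sec:faces}
Consider a marked graph that is built by repeated grafting from
unmarked graphs, split squares, and switches. Its \emph{chambers} are
the products of the chambers of its split squares and switches. By
Proposition \ref{prop:graft}, $T_\alpha$ determines the subdivisions
of all these blocks and is determined by them. Hence each chamber
$\kappa$ has its own subdivision $T_\kappa$, which occurs for no
$\alpha$ outside $\kappa$.

\begin{defn}
  Such a marked graph is \emph{balanced} if $\abs{T_\kappa}$ has the
  same value $Z$ for all chambers. In this case let $\mu_\kappa$ be
  the mean dimension of the cells of $T_\kappa$, and put
  \[
    \lambda_\kappa=\frac{Z}{Z+1}(\mu_\kappa+1).
  \]
\end{defn}

The chambers are dense. So by (\ref{refine}), a balanced marked graph
has $\abs{T_\alpha}\le Z-1$ whenever $\alpha$ lies in no chamber.

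\begin{defn}
  Let $\mathsf M=(G,W)$ and $q=2^m$. The graph $G^{[q]}$ is obtained
  from $G$ by adding a clique of $m$ units, each adjacent to all units
  of $G$, and, for each mark $w$, one unit $\hat w$ that is adjacent
  only to the two units of $w$.
\end{defn}

The clique acts as one variable with $q$ levels. The construction is a
form of the higher Lawrence lifting of Santos and Sturmfels \cite{SS},
as generalized by Ho\c{s}ten and Sullivant \cite{HS}.

\begin{prop}\label{prop:replicate}
  Let $\mathsf M=(G,W)$ be balanced. There are constants $c,C>0$,
  depending only on $\mathsf M$, with the following property. For
  every $q=2^m$, the variable $D(G^{[q]})$ can be coupled with a
  uniformly distributed chamber $\kappa$ so that
  \begin{equation}\label{eq:tail}
    \Prob\bigl(\lvert D(G^{[q]})-q\lambda_\kappa\rvert\ge t\bigr)
    \le C\exp(-ct^2/q)\qquad\text{for all }t\ge0 .
  \end{equation}
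\end{prop}
\begin{proof}
  Number the configurations of the new clique by $l=1,\dots,q$. The
  functions in $\I_{G^{[q]}}$ have the form
  \[
    F^l(x)+\sum_{w\in W}F_w(x_w,x_{\hat w}),
  \]
  where $F^l\in\I_G$, and $F_w$ lies in the interaction space of the
  path on $w\cup\set{\hat w}$. Minimizing $F_w$ over $x_{\hat w}$
  gives $\alpha_we_w$ plus an element of $\I_G$, for some
  $\alpha_w\in\R$. It also gives a \emph{pattern} $\rho_w$, which
  assigns to each $x_w$ the set of minimizing values of $x_{\hat w}$.

  Let $\mathcal R_+,\mathcal R_-,\mathcal R_0$ be the finite sets of
  patterns that occur with the respective sign of $\alpha_w$. By
  scaling, each of them occurs with every $\alpha_w$ of that sign. For
  $w=\set{a,b}$, the functions
  $e_{\set{a,\hat w}}\pm e_{\set{b,\hat w}}$ show that
  $\mathcal R_+$ and $\mathcal R_-$ are non-empty. Flipping $a$ shows
  that they have the same size. The non-empty faces of $\F_{G^{[q]}}$
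  are therefore exactly the non-empty sets
  \begin{equation}\label{eq:face}
    R=\set{(l,x,(x_{\hat w})_w):x\in S^l,\ x_{\hat w}\in\rho_w(x_w)
      \text{ for all }w},
  \end{equation}
  where, for some $\alpha$, we have
  $S^1,\dots,S^q\in T_\alpha\cup\set\emptyset$ and
  $\rho_w\in\mathcal R_{\sgn\alpha_w}$. The functions $F^l(x)$ form a
  subspace of codimension $3\abs W$ in $\I_{G^{[q]}}$, so
  \begin{equation}\label{eq:dim}
    0\le\dim R+1-\sum_{l=1}^q(\dim S^l+1)\le3\abs W .
  \end{equation}

  Now choose a chamber $\kappa$, patterns of the corresponding signs,
  and $S^1,\dots,S^q\in T_\kappa\cup\set\emptyset$. Each chamber
  admits $\abs{\mathcal R_+}^{\abs W}(Z+1)^q$ such choices. Call a
  choice \emph{complete} if every cell of $T_\kappa$ occurs among the
  $S^l$. A complete choice can be read off from its face: the face
  determines the $S^l$, hence $T_\kappa$ and $\kappa$, and it
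  determines the patterns because the cells cover $\X$. Only $O(Z^q)$
  choices are incomplete. Only $O(Z^q)$ faces arise from parameters
  outside the chambers, since there are finitely many subdivisions.

  Thus a uniform non-empty face can be coupled with a uniform choice
  so that it equals \eqref{eq:face}, except with probability
  $O((Z/(Z+1))^q)$. In a uniform choice, $\kappa$ is uniform. Given
  $\kappa$, the numbers $\dim S^l+1$ are independent and bounded, with
  mean $\lambda_\kappa$. Hoeffding's inequality and \eqref{eq:dim} now
  give \eqref{eq:tail}. The exceptional probability can be absorbed,
  because the deviation is always $O(q)$.
\end{proof}

\begin{exmp}\label{ex:two}
  Take a switch, and graft $\mathsf Q_+$ at $y_1$ and $\mathsf Q_-$ at
  $y_2$. Every chamber has $Z=\sum N_{ij}99^{i+j}$ cells, so the
  result is balanced. By Propositions \ref{prop:graft} and
  \ref{prop:switch}, $\mu_\kappa$ is a constant plus
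  \[
    \frac\delta2\,\E\bigl(\abs{S_{y_1}}-\abs{S_{y_2}}\bigr)
    =\pm\frac\delta2\cdot\frac{204\cdot99^3}{Z}.
  \]
  Hence $\lambda_\kappa$ takes two values $\lambda$ and $\lambda+h$
  with $h>0$, each on half of the chambers. The graph $G$ has 12
  units, 28 non-empty cliques, and 3 marks. So $G^{[q]}$ has $m+15$
  units, and its polytope has dimension $29q+8$.
\end{exmp}

\begin{thm}\label{thm:peaks}
  There is a constant $c>0$ such that the following holds.
  \begin{enumerate}[(i)]
  \item For every large $m$ there is a graph on $m+15$ units whose
    marginal polytope has dimension $d=29\cdot2^m+8$ and satisfies
    $f_j\le e^{-cd}\min(f_i,f_k)$ for some $0\le i<j<k\le d$.
  \item For every large $d$ there is a graph whose marginal polytope
    has dimension $d$ and an f-vector with at least $c\sqrt d$ peaks.
  \end{enumerate}
\end{thm}
\begin{proof}
  We use the graphs $G^{[q]}$ of Example \ref{ex:two}.

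  \textbf{(i):} By \eqref{eq:tail}, for large $q$ each of the
  intervals of radius $hq/10$ around $q\lambda$ and $q(\lambda+h)$ has
  probability at least $1/3$. Each therefore contains an index of
  probability at least $1/(3d+3)$. An integer nearest to
  $q(\lambda+h/2)$ has exponentially small probability.

  \textbf{(ii):} Let $m_0$ be a large constant. Take $m$ maximal with
  $37\cdot2^{2m+m_0}\le d$, and put $q=2^{m+m_0}$. The disjoint union
  of the graphs $G^{[2^jq]}$, $0\le j<m$, gives dimension at most
  $37\cdot2^mq\le d$. Add isolated units until the dimension is $d$,
  and note that $d<148\cdot2^mq$.

  Apply Proposition \ref{prop:replicate} independently to the $m$
  graphs. Their chambers supply $m$ independent fair binary digits. So
  the dimension of a random face is
  \[
    D=a+hqL+Y,
  \]
  where $a$ is a constant, $L$ is uniform on $\set{0,\dots,2^m-1}$,
  and $Y$ is the sum of the $m$ deviations and a centered binomial
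  variable. By \eqref{eq:tail} and the triangle inequality,
  \[
    (\E Y^2)^{1/2}=O\Bigl(\sum_{j<m}\sqrt{2^jq}+\sqrt d\Bigr)
    =O(2^{-m_0/2}q),
  \]
  with constants independent of $m$ and $m_0$. Fix $m_0$ so that
  $\Prob(\abs Y>hq/10)\le1/12$.

  Let $I_l$ be the set of integers within $hq/10$ of $a+hql$, and let
  $J_l$ be the set of integers strictly between $I_l$ and $I_{l+1}$.
  At most $2^m/6$ of the sets $I_0,\dots,I_{2^m-1}$ have probability
  below $2^{-m-1}$, and at most $2^m/6$ of the sets $J_l$ have
  probability at least $2^{-m-1}$. So for at least $2^{m-1}$ values of
  $l$, the set $I_l$ is more probable than each of $J_{l-1}$ and
  $J_l$. It is also shorter. Hence $f$ is larger at some point of
  $I_l$ than at its minimum points in $J_{l-1}$ and $J_l$, and there
  is a peak between these two points. This gives
  $2^{m-1}\ge c\sqrt d$ different peaks.
\end{proof}

\section{Arbitrary Shapes}\label{sec:shapes}
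By Proposition \ref{prop:replicate}, prescribing the shape of the
f-vector amounts to prescribing the numbers $\lambda_\kappa$. We first
construct many symmetric chambers that can be told apart by the
distribution of a single statistic.

Let $\mathsf T_0$ be the graph without units, which has one cell. Let
$\mathsf T_n$ be a switch with one copy of $\mathsf T_{n-1}$ grafted
at $y_1$ and another at $y_2$. The only \emph{branch} of $\mathsf T_0$
is the empty set. A branch of $\mathsf T_n$ consists of $y_i$ and a
branch of the copy at $y_i$, for $i=1$ or $2$. Branches are cliques.
Let $B$ be the branch that always takes $i=1$.

The reflection of a switch extends to $\mathsf T_n$ by exchanging the
two copies grafted on it. Let $\Gamma$ be the group generated by these
reflections and all flips. It maps cells to cells, preserves their
dimensions, and permutes the branches. By induction it is transitive
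on the chambers.

For a chamber $\kappa$, let $\xi(\kappa)\in\set{\pm}^n$ list the signs
of $\abs{\alpha_2}-\abs{\alpha_1}$ for the $n$ switches along $B$,
starting at the root. If $\kappa$ is uniform, so is $\xi(\kappa)$. Two
chambers with the same $\xi$ differ by flips and by reflections of
switches off $B$, hence by an element of $\Gamma$ that fixes $B$.

Finally, graft $\mathsf T_n$ at the set of all units of a complete
graph with $r$ configurations, and add these units to every branch.
Call the result $\mathsf T_{n,r}$. It has the same chambers, and
$\Gamma$ still acts.

\begin{prop}\label{prop:independent}
  For fixed $n$ and a sufficiently large power of two $r$, the $2^n$
  polynomials
  \[
    P_\xi(t)=\sum_{S\in T_\kappa}t^{\abs{S_B}},\qquad \xi=\xi(\kappa),
  \]
  of $\mathsf T_{n,r}$ are linearly independent.
\end{prop}
\begin{proof}
  Let $p_\xi$ be the corresponding polynomial of $\mathsf T_n$. It has
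  non-negative coefficients and no constant term, and it equals $t$
  for $n=0$. We show by induction that the $p_\xi$ are distinct. Write
  $\xi=(\sigma,\xi')$, and let $Z=p_{\xi'}(1)$, which does not depend
  on $\xi'$. Proposition \ref{prop:graft} gives
  \[
    p_\xi=a_\sigma p_{\xi'}+b_\sigma p_{\xi'}^2,\qquad
    a_\sigma=N_{11}Z+N_{12}Z^2,\quad b_\sigma=N_{21}Z+N_{22}Z^2 ,
  \]
  where the $N_{ij}$ are taken in a chamber of sign $\sigma$. All
  $a_\sigma,b_\sigma$ are positive, and $b_+-b_-=204Z\ne0$ by
  Proposition \ref{prop:switch}.

  For fixed $\sigma$, the polynomial $p_\xi$ determines $p_{\xi'}$.
  Suppose that $p_{(+,\xi')}=p_{(-,\xi'')}$, and put
  \[
    R_+=\sqrt{b_+}\,p_{\xi'}+\frac{a_+}{2\sqrt{b_+}},\qquad
    R_-=\sqrt{b_-}\,p_{\xi''}+\frac{a_-}{2\sqrt{b_-}} .
  \]
  Then $(R_+-R_-)(R_++R_-)$ is constant while $R_++R_-$ is not, so
  $R_+=R_-$. But $R_\pm(1)-R_\pm(0)=\sqrt{b_\pm}\,Z$, a contradiction.

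  By Proposition \ref{prop:graft} again, $P_\xi=(1+p_\xi)^r-1$. We
  finish with the familiar argument that high powers of
  non-proportional polynomials are independent. The $1+p_\xi$ are
  distinct and have the same constant term. So there is $t_0>0$ at
  which their logarithmic derivatives $\beta_\xi$ are distinct, and
  these are positive. For $1\le k\le2^n$,
  \[
    P_\xi^{(k)}(t_0)=r^k(1+p_\xi(t_0))^r\bigl(\beta_\xi^k+O(1/r)\bigr).
  \]
  The Vandermonde matrix $(\beta_\xi^k)$ is regular, and so is the
  matrix of derivatives for large $r$.
\end{proof}

Next we turn an arbitrary function of $\abs{S_B}$ into a shift of the
mean dimension, while keeping the marked graph balanced.

\begin{prop}\label{prop:means}
  Let $\psi:\set\pm^n\to\mathbb Q$ and $\varepsilon>0$. There are a
  balanced marked graph, a map $\xi$ from its chambers to $\set\pm^n$
  with fibers of equal size, and numbers $\lambda\in\R$ and $h>0$ such
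  that
  \[
    \abs{\frac{\lambda_\kappa-\lambda}{h}-\psi(\xi(\kappa))}<\varepsilon
    \qquad\text{for every chamber }\kappa .
  \]
\end{prop}
\begin{proof}
  Fix $\mathsf T=\mathsf T_{n,r}$ as in Proposition
  \ref{prop:independent}.

  \textbf{Step 1: Stars.} The unmarked star with $j$ leaves has
  $9^j+2\cdot3^j$ cells. For each of its two values, the center is
  constant with this value on $3^j$ cells. Graft the star at a branch
  on which a cell $S$ has $s$ configurations. Then $S$ has
  $2\cdot3^{js}$ extensions with constant center and
  \[
    k_j(s)=(9^j+2\cdot3^j)^s-2\cdot3^{js}>0
  \]
  other extensions. The ratio of these numbers is
  \[
    \phi_j(s)=\frac{2\gamma_j^s}{1-2\gamma_j^s},\qquad
    \gamma_j=\frac1{3^j+2}.
  \]
  The $\phi_j$ span all real functions on
  $\set{1,\dots,\abs{\X_B}}$. Otherwise there is a non-trivial
  relation $\sum_sc_s\phi_j(s)=0$ valid for all $j$. Dividing by
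  $\gamma_j^{s_0}$, where $s_0$ is minimal with $c_{s_0}\ne0$, and
  letting $j\to\infty$ gives a contradiction. Fix $J$ such that
  $\phi_1,\dots,\phi_J$ span.

  \textbf{Step 2: A matrix of full rank.} For a cell $S$ of
  $\mathsf T$ put
  \[
    \omega(S)=\prod_{B'}\prod_{j=1}^Jk_j(\abs{S_{B'}}),
  \]
  where $B'$ runs through all branches. For an integer $b\ge0$ put
  \[
    \Omega=\sum_{S\in T_\kappa}\omega(S)^b,\qquad
    m_{\xi j}=\sum_{S\in T_\kappa}\omega(S)^b\phi_j(\abs{S_B}).
  \]
  Since $\omega$ is $\Gamma$-invariant, $\Omega$ does not depend on
  $\kappa$, and $m_{\xi j}$ depends on $\kappa$ only through
  $\xi=\xi(\kappa)$. For $b=0$ the matrix $(m_{\xi j})$ has rank
  $2^n$, by Proposition \ref{prop:independent} and the choice of $J$.
  Take a maximal minor that is non-zero at $b=0$. As a function of
  $b$, it is a finite sum $\sum_ic_i\theta_i^b$ with distinct
  $\theta_i>0$, so it is non-zero for all large $b$. Fix such a
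  $b\ge1$. The matrix is rational. Hence there are integers
  $a_1,\dots,a_J$ and $L>0$ with
  \begin{equation}\label{eq:solve}
    \sum_{j=1}^Ja_jm_{\xi j}=-L\,\psi(\xi)\qquad\text{for all }\xi .
  \end{equation}

  At every branch of $\mathsf T$, graft $b$ stars with $j$ leaves for
  each $j=1,\dots,J$. Call the result $\mathsf T'$. The action of
  $\Gamma$ extends to $\mathsf T'$. For each $j$, let $o_j$ be the
  center of one of the stars with $j$ leaves at $B$. By Step 1, in the
  chamber $\kappa$ there are $\Omega$ cells of $\mathsf T'$ on which
  no center is constant, and $m_{\xi j}$ cells on which $o_j$ is the
  only constant center.

  \textbf{Step 3: Breaking the symmetry.} Let $M\ge\max_j\abs{a_j}$ be
  a large integer. For $\abs a\le M$, let $\mathsf Q(a)$ be the
  disjoint union of $M+a$ copies of $\mathsf Q_+$ and $M-a$ copies of
  $\mathsf Q_-$. By Example \ref{ex:99}, in each chamber it has
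  $z=99^{2M}$ cells, with mean dimension $\bar\mu+a\delta$, where
  $\bar\mu$ depends only on $M$. Graft $\mathsf Q(a_j)$ at $o_j$ for
  each $j$, and $\mathsf Q(0)$ at every other center.

  A chamber of the resulting marked graph is a chamber of $\mathsf T$
  together with signs for the new split squares. So $\xi$ still has
  fibers of equal size. A cell $S$ of $\mathsf T'$ has
  $\prod_oz^{\abs{S_o}}$ extensions, the product running over all
  centers. This weight is $\Gamma$-invariant, so the marked graph is
  balanced. With expectations taken for this weight, Proposition
  \ref{prop:graft} gives
  \[
    \mu_\kappa=\E\Bigl(\dim S+\bar\mu\sum_o\abs{S_o}\Bigr)
    +\delta\sum_{j=1}^Ja_j\,\E\abs{S_{o_j}} .
  \]
  The first term does not depend on $\kappa$, by symmetry. Each
  constant center lowers the weight by a factor $z$. Thus, as
  $M\to\infty$ with all other data fixed,
  \[
    \E\abs{S_{o_j}}=2-\Prob(o_j\text{ is constant})
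    =2-\frac{m_{\xi j}}{\Omega z}+O(z^{-2}).
  \]
  With \eqref{eq:solve} we get
  \[
    \mu_\kappa=\mu+\frac{\delta L}{\Omega z}
    \bigl(\psi(\xi(\kappa))+O(z^{-1})\bigr),
  \]
  where $\mu$ does not depend on $\kappa$. Since $\lambda_\kappa$ is
  one and the same increasing affine function of $\mu_\kappa$ for all
  chambers, the claim follows for large $M$.
\end{proof}

We can now answer the question from the introduction.

\begin{thm}\label{thm:shape}
  \begin{enumerate}[(i)]
  \item For every Borel probability measure $\pi$ on $\R$ there are
    graphs $G_i$ and real numbers $a_i$ and $b_i\to\infty$ such that
    $(D(G_i)-a_i)/b_i$ converges in distribution to $\pi$.
  \item For every continuous probability density $g$ on $\R$ with
    compact support there are graphs $G_i$ and real numbers $a_i$ and
    $b_i\to\infty$ such that
    \[
      \sup_{k\in\mathbb Z}\,
      \abs{\frac{b_i\,f_k(G_i)}{\sum_lf_l(G_i)}
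        -g\Bigl(\frac{k-a_i}{b_i}\Bigr)}\longrightarrow0 .
    \]
  \end{enumerate}
\end{thm}
\begin{proof}
  \textbf{(i):} Let $(G,W)$ be given by Proposition \ref{prop:means}.
  By \eqref{eq:tail}, as $q\to\infty$ the variable
  $(D(G^{[q]})-q\lambda)/(qh)$ converges in distribution to
  $(\lambda_\kappa-\lambda)/h$ for a uniform chamber $\kappa$. This
  limit differs by less than $\varepsilon$ from $\psi(\xi)$, where
  $\xi$ is uniform on $\set\pm^n$. The laws of the variables
  $\psi(\xi)$ are the finitely supported probability measures with
  rational atoms and dyadic weights. They are dense for weak
  convergence, which is metrizable. A diagonal choice of $\psi$,
  $\varepsilon$, and $q$, with $b_i=qh\to\infty$, proves the claim.

  \textbf{(ii):} Take $G_i,a_i,b_i$ from (i) for the measure with
  density $g$, and put $X_i=(D(G_i)-a_i)/b_i$. Fix $\tau>0$, and let
  $\varphi_\tau$ be the centered normal density with variance
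  $\tau^2$. Obtain $G_i'$ from $G_i$ by adding
  $r_i=\lfloor9\tau^2b_i^2/2\rfloor$ isolated units. This adds to
  $D(G_i)$ an independent binomial variable $Y_i$ with variance
  $2r_i/9\sim\tau^2b_i^2$. The local theorem of de Moivre and Laplace
  gives
  \[
    b_i\,\Prob(Y_i=k)=\varphi_\tau\bigl((k-r_i/3)/b_i\bigr)+o(1)
  \]
  uniformly in $k$. With $t=(k-a_i-r_i/3)/b_i$ it follows that
  \[
    b_i\,\Prob(D(G_i')=k)=\E\,\varphi_\tau(t-X_i)+o(1)
    =(g*\varphi_\tau)(t)+o(1).
  \]
  The last step is also uniform in $k$, because the translates of
  $\varphi_\tau$ are uniformly bounded and have a common Lipschitz
  constant. Finally, $g*\varphi_\tau\to g$ uniformly as $\tau\to0$,
  and a second diagonal choice completes the proof.
\end{proof}

\begin{cor}
  Let $c_1,\dots,c_m$ be positive numbers and $\varepsilon>0$. There
  are a graph $G$, an arithmetic progression $k_1<\dots<k_m$, and
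  $C>0$ with $\abs{f_{k_j}(G)/C-c_j}<\varepsilon$ for all $j$.
\end{cor}
\begin{proof}
  Choose $g$ with $g(1),\dots,g(m)$ proportional to $c_1,\dots,c_m$.
  Apply Theorem \ref{thm:shape}(ii) with
  $k_j=\lfloor a_i\rfloor+j\lfloor b_i\rfloor$ for large $i$.
\end{proof}

\begin{rem}
  Graphical models are hierarchical, so Theorems \ref{thm:peaks} and
  \ref{thm:shape} also hold for the marginal polytopes of binary
  hierarchical models, for the full dimensional codeword polytopes
  classified in \cite{KWA}, and for vertex-transitive polytopes.
\end{rem}

We close with what remains open. In Theorem \ref{thm:shape} we do not
control the position $a_i$, and we do not claim that $b_i$ is
comparable to the dimension. The theorem therefore does not determine
the possible limits of $f_k$ as a function of $k/d$. Our graphs also
have large cliques and induced cycles of length four and five. We do
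not know whether the f-vector is unimodal for chordal graphs, or for
the polytopes $\F_{k,N}$ of fixed interaction order that appear in the
tables of \cite{KWA}.

\end{document}
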